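# The non-dominated set of knapsack problems with binary weights and any number of criteria

Claude

*Autonomous unpublished manuscript*

**Keywords:** Knapsack Problem, Binary Weights, Multiple Criteria Unconstrained Optimization, Output-Polynomial Time, Supported Solutions

## Abstract

We study the unconstrained problem with $n$ items, one positive profit criterion and $m$ binary weight criteria, where $m$ is part of the input. If the profits take a bounded number of values, we enumerate the non-dominated set in incremental polynomial time. For arbitrary profits, we prove that every subset of the items has at most $(n+1)^{(\log\sigma)^{O(\log\log\sigma)}}$ non-dominated vectors, where $\sigma$ counts the extreme supported vectors of the whole instance. Dynamic programming therefore finds all $z$ non-dominated vectors in time $z^{(\log z)^{O(\log\log z)}}\cdot\mathrm{poly}(n,m)$. No structure of the binary weight matrix is assumed. The bound in terms of $\sigma$ fails for weights in $\{0,1,n\}$.

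## 1 Introduction

Turning the capacity constraints of a multidimensional knapsack problem into criteria gives an unconstrained problem in which one profit is maximized and $m$ weights are minimized. Gorski, Paquete and Pedrosa [6] proposed the case of binary weights. For $m=2$, their greedy algorithm spends constant time on each non-dominated vector after sorting the items. They also showed that the underlying greedy rule fails for $m=3$. Later work treats one binary criterion on matroids [5] and with M-convex functions [4]. The search for tractable multicriteria problems is surveyed in [3].

For fixed $m$ there are at most $(n+1)^m$ weight vectors, so dynamic programming takes polynomial time. When $m$ is part of the input, the single-objective problem contains set packing, and the number $z$ of non-dominated vectors can be anywhere between $n+1$ and $2^n$. The question that corresponds to the result of [6] is then whether the work can be bounded in terms of $z$.

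The general tools do not answer this question. The sufficient condition for output-polynomial time of Bökler *et al.* [1] needs a fixed number of criteria and a tractable constrained problem. Röglin [13] posed the output-sensitive complexity of the knapsack problem as an open question, and Nikoleit *et al.* [12] showed that the dynamic program of Nemhauser and Ullmann [11] is not output-polynomial for general weights. The obstacle is that a subset of the items may have far more non-dominated vectors than the whole instance.

We prove two results for binary weights and unrestricted $m$.

1. If the profits take at most $v$ values, the first $i$ non-dominated vectors can be found in time $i^{\,v+2}\cdot\mathrm{poly}(n,m)$ (Corollary 3.4). This includes the case where all criteria are binary. The algorithm also runs in incremental polynomial time when profits and weights are integers bounded by a constant.
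2. For arbitrary profits, every subset of the items has at most $(n+1)^{(\log\sigma)^{O(\log\log\sigma)}}$ non-dominated vectors, where $\sigma\le z$ is the number of extreme supported vectors of the instance. Hence the Nemhauser–Ullmann algorithm takes time $z^{(\log z)^{O(\log\log z)}}\cdot\mathrm{poly}(n,m)$ in every order of the items (Theorem 5.3).

The second result is also a structural statement. Extreme supported vectors correspond to cells of a hyperplane arrangement [15], whereas the other non-dominated vectors depend on integrality. For binary weights, the number of cells limits the size of the whole non-dominated set, and the bound does not involve $m$. We are not aware of an earlier bound of this kind. The running time in the second result is slightly worse than quasi-polynomial, and we do not obtain output-polynomial time for arbitrary profits.

Section 2 fixes the notation. Section 3 treats few profit values. Section 4 proves a Ramsey-type theorem on binary weights, which Section 5 applies to arbitrary profits. Section 6 gives two examples that limit possible extensions.

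## 2 Notation and Pre-Processing

Let $N$ be a set of $n$ items. Item $s$ has a profit $p(s)>0$ and a weight vector $w(s)=(w^1(s),\dots,w^m(s))$. A *knapsack* is a set $S\subseteq N$. Its profit $p(S)$ and its weight $w(S)$ are obtained by summation, and $(p(S),w(S))$ is its *vector*.

A knapsack $S'$ *covers* $S$ if $p(S')\ge p(S)$ and $w(S')\le w(S)$ componentwise. It *dominates* $S$ if, in addition, the two vectors differ. For $X\subseteq N$, a knapsack $S\subseteq X$ is *efficient in $X$* if no subset of $X$ dominates it. The vectors of these knapsacks form the set $\mathcal Z^{ND}(X)$. We write $z=|\mathcal Z^{ND}(N)|$.

**Definition 2.1 (Problem ($m$-MP))** *Given $m$, $N$, positive profits and weights $w(s)\in\{0,1\}^m$, find $\mathcal Z^{ND}(N)$ and one efficient knapsack for each of its vectors.*

For $\lambda\in\mathbb R^m_{\ge0}$, the *weighted sum* of $S$ is $p(S)-\lambda\cdot w(S)$. If all components of $\lambda$ are positive, every maximizer is efficient. A vector is *extreme supported* if it is the only maximizing vector for some such $\lambda$. We denote the number of extreme supported vectors by $\sigma$, so $\sigma\le z$.

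Items with $w(s)=0$ belong to every efficient knapsack. We remove them and assume that $n\ge1$ items remain. Then $\sigma\geq 2$, since the vectors of $\emptyset$ and $N$ are extreme supported. Moreover,

$$z\ge n+1. \tag{1}$$

Indeed, sort the items by non-increasing $p(s)/\sum_jw^j(s)$. Each of the $n+1$ initial segments maximizes a weighted sum with $\lambda=(t,\dots,t)$ for some $t>0$, and their profits differ.

Running times count arithmetic operations and comparisons. Logarithms have base 2.

## 3 An algorithm for Problem ($m$-MP) with few profit values

In this section the weights may be arbitrary non-negative numbers. We split the instance recursively, in such a way that every efficient knapsack of a part yields an efficient knapsack of the whole instance.

**Lemma 3.1** *Let $X$ be partitioned into $Y_1,\dots,Y_q$, and let $S$ be efficient in $X$. Then $S\cap Y_a$ is efficient in $Y_a$ for every $a$.*

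*Proof.* Replacing $S\cap Y_a$ by a dominating subset of $Y_a$ would give a knapsack that dominates $S$. □

For the right partitions there is a converse.

**Lemma 3.2** *Let $X\subseteq N$, $j\in\{1,\dots,m\}$ and $c\ge0$. Put*

$$Y=\{s\in X: w^j(s)=c\,p(s)\},\qquad F=\{s\in X: w^j(s)<c\,p(s)\}.$$

*If $S$ is efficient in $Y$, then $F\cup S$ is efficient in $X$.*

*Proof.* The subsets of $X$ that maximize $c\,p(\cdot)-w^j(\cdot)$ are exactly the sets $F\cup S'$ with $S'\subseteq Y$. A knapsack that dominates a maximizer is itself a maximizer. Hence a subset of $X$ that dominates $F\cup S$ has the form $F\cup S'$, and then $S'$ dominates $S$. □

Algorithm 1 partitions the items by the ratio $w^j(s)/p(s)$ in one criterion at a time. It starts with the call $\mathrm{Solve}(N,\emptyset)$.

---

**Algorithm 1** $\mathrm{Solve}(X,F)$

**output:** A list with one knapsack for each vector of $\mathcal Z^{ND}(X)$.

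1. If $|X|=1$, let the candidates be $\emptyset$ and $X$, and go to Step 5.
2. If some ratio $w^j/p$ is not constant on $X$, let $Y_1,\dots,Y_q$ be its level sets in $X$, in increasing order of the ratio. Put $F_a=F\cup Y_1\cup\dots\cup Y_{a-1}$.
3. Otherwise, split $X$ into two nonempty sets $Y_1,Y_2$, and put $q=2$ and $F_1=F_2=F$.
4. Compute $\mathcal L_a=\mathrm{Solve}(Y_a,F_a)$ for $a=1,\dots,q$. The candidates are all unions $S_1\cup\dots\cup S_q$ with $S_a\in\mathcal L_a$.
5. Scan the candidates in lexicographically increasing order of $(-p,w^1,\dots,w^m)$. Keep a candidate $S$ if no kept candidate covers it. When $S$ is kept, report $F\cup S$, unless its vector has already been reported.
6. Return the kept candidates.

---

**Theorem 3.3** *Let the weights be non-negative, and suppose that each ratio $w^j/p$ takes at most $k$ values on $N$, where $k\ge2$. Algorithm 1 reports exactly one efficient knapsack for each non-dominated vector. For every $i\ge1$, it has reported $i$ knapsacks or has terminated after $i^{\,k+1}\cdot\mathrm{poly}(n,m)$ operations. The polynomial does not depend on $k$.*

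*Proof.* By Lemma 3.1 and induction, every vector of $\mathcal Z^{ND}(X)$ occurs among the candidates. A dominating vector precedes a dominated one in the scan. Hence Step 5 keeps exactly one knapsack for each vector of $\mathcal Z^{ND}(X)$.

We claim that in every call, $F\cup S$ is efficient in $N$ whenever $S$ is efficient in $X$. This is clear for the first call, and Lemma 3.2 passes it on to the calls created by Step 2. In Step 3, we have $w(s)=p(s)u$ on $X$ for one vector $u\neq0$. Then all subsets of $X$ are efficient in $X$, so the claim passes on again. Thus only efficient knapsacks are reported, and the first call reports all vectors that are still missing.

The knapsacks kept in one call have distinct vectors, and these remain distinct after adding $F$. Therefore, until the $i$-th report, no list has more than $i$ entries. During that time each call forms at most $i^k$ candidates, sorts them, and compares each with at most $2i$ kept or reported vectors. There are at most $2n-1$ calls, because every call with $|X|>1$ partitions $X$ into at least two parts. This proves the time bound. □

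**Corollary 3.4** *If the profits take at most $v$ values, Problem ($m$-MP) can be solved so that the first $i$ vectors take $i^{\,v+2}\cdot\mathrm{poly}(n,m)$ operations and the whole set takes $(z+1)^{v+2}\cdot\mathrm{poly}(n,m)$ operations. The same holds with the exponent $\Delta^2+2$ for profits in $\{1,\dots,\Delta\}$ and weights in $\{0,\dots,\Delta\}$.*

*Proof.* Each ratio takes at most $v+1$ values in the first case and at most $\Delta^2+1$ values in the second. □

The enumeration of proportional items in Step 3 is essentially the example in [1, Proposition 3.2].

## 4 Free sets and weighted sums

From now on the weights are binary and the profits are arbitrary. We compare two ways in which a set of items can produce many non-dominated vectors.

**Definition 4.1** *A set $T\subseteq N$ is* free *if no subset of $T$ covers a different subset of $T$. It is* shattered by weighted sums *if, for every $A\subseteq T$, there is $\lambda\ge0$ with*

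$$\lambda\cdot w(s)<p(s)\quad(s\in A),\qquad \lambda\cdot w(s)>p(s)\quad(s\in T\setminus A).$$

Both properties pass to subsets. The aim of this section is the following result.

**Theorem 4.2** *There is an absolute constant $C$ such that, for every integer $d\ge2$, every free set with at least $d^{\,C\log d}$ items contains $d$ items that are shattered by weighted sums.*

The difficult case consists of items with nearly equal profits and pairwise incomparable weights. It is handled by a statement in which the conclusion does not involve the profits.

**Definition 4.3** *Disjoint nonempty sets $B_1,\dots,B_K\subseteq N$ are* $\Lambda$-adjustable *if, for every $y\in[-1,1]^K$, there are $\lambda\ge0$ and $\theta\in\mathbb R$ with $\|\lambda\|_1\le\Lambda$ and*

$$\lambda\cdot w(s)=\theta+y_a\qquad\text{for all } a \text{ and all } s\in B_a.$$

*A set of items is $\Lambda$-adjustable if its singletons are.*

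**Proposition 4.4** *Let $d$ be sufficiently large, $\ell=\lceil\log d\rceil$ and $\Lambda=d^{2\ell}$. Let $X$ be a free set of $d^{400\ell}$ items whose weight vectors are pairwise incomparable. Then $X$ contains a $\Lambda$-adjustable set of $d$ items.*

Sections 4.1 to 4.3 prove this proposition. **In these three subsections we fix $X$ as above and assume that it contains no $\Lambda$-adjustable set of $d$ items.** We first show that a small number of criteria can distinguish only a limited number of items. We then repeatedly double the number of adjustable sets, in the manner of the recursion of Erdős and Hajnal [2].

We regard the criteria as the *rows* of the weight matrix. For a set $J$ of rows, the *$J$-pattern* of an item $s$ is $(w^j(s))_{j\in J}$. We write $\operatorname{rk}(J,Y)$ for the real rank of the submatrix with rows $J$ and items $Y$. We use the parameters

$$r=d^{12},\qquad \kappa=2r^{10},\qquad \varepsilon=\frac1{16d^2},$$

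and take $d$ large enough that $\Lambda\ge r^{12}$ and $\log|X|\le d$. No attempt is made to optimize the exponents.

Distinct subsets of a free set have distinct weights, since otherwise one would cover the other. If $t$ items have rank at most $r$, then $r$ rows determine the weight of each subset, so $2^t\le(t+1)^r$. This fails for $t=r^2$. Consequently,

$$\text{any } r^2 \text{ items of } X \text{ have rank at least } r+1. \tag{2}$$

### 4.1 Level sets

**Lemma 4.5** *Let $\lambda\ge0$ satisfy $4d^2\|\lambda\|_1\le\Lambda$, and let $\lambda_j\ge1$ for all $j\in J$. If $\lambda\cdot w$ takes at most $q$ values on a nonempty set $Y\subseteq X$, then $\operatorname{rk}(J,Y)<2dq$.*

*Proof.* Since rank is subadditive, it suffices to treat $q=1$. Suppose that $\operatorname{rk}(J,Y)\ge2d$. Let $\Delta_h$ be the largest absolute value of an $h\times h$ minor of the submatrix. Then $\Delta_h\ge1$ for $h\le2d$, and

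$$\prod_{h=d+1}^{2d}\frac{\Delta_{h-1}}{\Delta_h}=\frac{\Delta_d}{\Delta_{2d}}\le d!\le d^d.$$

Hence $\Delta_{h-1}/\Delta_h\le d$ for some $h\in\{d+1,\dots,2d\}$. Let $M$ be an $h\times h$ submatrix that attains $\Delta_h$, and let $T$ be its set of items. By Cramer's rule, the entries of $M^{-1}$ have absolute value at most $d$.

For $y\in[-1,1]^T$ there is therefore a vector $\mu$, supported on the rows of $M$, with $\mu\cdot w(s)=y_s$ on $T$ and $|\mu_j|\le2d^2$. The vector $\lambda'=2d^2\lambda+\mu$ is non-negative. Since $\|\lambda\|_1\ge h$, we have $\|\lambda'\|_1\le4d^2\|\lambda\|_1\le\Lambda$. Moreover, $\lambda'\cdot w(s)-y_s$ is constant on $T$. Thus $T$ is $\Lambda$-adjustable, a contradiction. □

The next lemma extends the incomparability of single items to large sets.

**Lemma 4.6** *Let $L,R\subseteq X$ be disjoint and nonempty. Then some row equals $1$ on at least $\varepsilon|L|$ items of $L$ and equals $0$ on at least $\varepsilon|R|$ items of $R$.*

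*Proof.* Suppose not. Say that a row has *type L* if it has fewer than $\varepsilon|L|$ ones in $L$, and *type R* otherwise. A row of type R has fewer than $\varepsilon|R|$ zeros in $R$.

For each $(s,t)\in L\times R$, fix a row that equals 1 on $s$ and 0 on $t$. It exists because $w(s)$ and $w(t)$ are incomparable. Draw $4d$ independent uniform pairs $(s_a,t_a)$, and let $j_a$ be their rows.

Call an ordered pair $a\neq b$ *bad* if $j_a$ has type L and equals 1 on $s_b$, or has type R and equals 0 on $t_b$. Each ordered pair is bad with probability less than $\varepsilon$. There are fewer than $16d^2$ ordered pairs, so some outcome has no bad pair.

In this outcome, $2d$ of the rows have the same type. For type L, they form an identity matrix on the corresponding items $s_a$. For type R, they form the all-ones matrix minus the identity on the corresponding items $t_a$. Both matrices have rank $2d$ and constant column sums. This contradicts Lemma 4.5. □

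### 4.2 Upper bound on the number of patterns

Let $J_0$ be a set of at most $d^9$ rows, and let $X_0\subseteq X$ consist of items with pairwise distinct $J_0$-patterns. We will bound $|X_0|$. The first step uses the rows of $J_0$ to bring many linearly independent patterns into one level set.

**Lemma 4.7** *For every set $J$ of at most $\kappa$ rows, there is $X'\subseteq X_0$ with $|X_0\setminus X'|\le\kappa(\kappa+1)$ and $\operatorname{rk}(J,X')\le r$.*

*Proof.* We construct sets $B_1,B_2,\ldots$ and subspaces $V_0=\{0\},V_1,V_2,\ldots$ of $\mathbb R^J$. Suppose that more than $\kappa(\kappa+1)$ items of $X_0$ have their $J$-pattern outside $V_{a-1}$. Then $\kappa$ of these items have the same value of $\sum_{j\in J}w^j$. Let them form $B_a$, and let $V_a$ be spanned by $V_{a-1}$ and their patterns. By Lemma 4.5, the dimension grows by less than $2d$.

Let the construction stop after $K$ sets, and let $X'$ consist of the items with pattern in $V_K$. Then $\operatorname{rk}(J,X')\le2dK$, and it remains to bound $K$.

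Choose $\alpha_j\in\{1,\dots,\kappa\}$ independently and uniformly for $j\in J_0$, and put

$$f=\sum_{j\in J}w^j+\sum_{j\in J_0}\alpha_jw^j .$$

Two distinct items of $X_0$ differ in a row of $J_0$, so they have the same value of $f$ with probability at most $1/\kappa$. Let $Q_a$ count the ordered pairs in $B_a\times B_a$ on which $f$ agrees. Then $\mathbb E\,Q_a<2\kappa$. The Cauchy–Schwarz inequality gives $|f(B_a)|\ge\kappa^2/Q_a$, and Jensen's inequality gives $\mathbb E\,|f(B_a)|\ge\kappa/2$.

Fix $\alpha$ with $\sum_a|f(B_a)|\ge K\kappa/2$. The function $f$ takes at most $\kappa(d^9+2)$ values, so one value occurs in at least $K/(2(d^9+2))$ of the sets $B_a$. Choose an item with this value from each of them. Their $J$-patterns are linearly independent, because the patterns of $B_a$ lie in $V_a\setminus V_{a-1}$.

The coefficients of $f$ sum to at most $\kappa(d^9+1)$, so Lemma 4.5 applies and gives $K<4d(d^9+2)$. Hence $2dK\le r$. □

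The exceptional items in Lemma 4.7 depend on $J$. We deal with them by comparing two independent samples.

**Lemma 4.8** *Every set of at most $d^9$ rows has fewer than $r^{32}=d^{384}$ distinct patterns on $X$.*

*Proof.* Suppose that there are $J_0$ and $X_0$ as above with $|X_0|\ge r^{32}$. The exceptional items of Lemma 4.7 then form a fraction of at most $5r^{-12}$ of $X_0$.

Put $g=r^9$, and draw independent uniform subsets $T_1,\dots,T_{2g}$ of $X_0$, each with $r^2$ items. By (2), a fixed rule assigns to each $T_a$ a set $J_a$ of $r+1$ rows with $\operatorname{rk}(J_a,T_a)=r+1$. Define

$$f_a=\sum_{j\in J_a}w^j,\qquad Y=\bigcup_{a\le g}T_a,\qquad J=\bigcup_{a\le g}J_a,\qquad J'=\bigcup_{a>g}J_a .$$

Both $J$ and $J'$ have at most $g(r+1)\le\kappa$ rows. We claim that with positive probability all of the following hold:

- (a) $\operatorname{rk}(J_1\cup\dots\cup J_{b-1},T_b)\le r$ for every $b\le g$.
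- (b) $\operatorname{rk}(J',Y)\le r$.
- (c) $\left|\sum_{a\le g}\bigl(f_a(s)-f_{a+g}(s)\bigr)\right|\le2r^7$ for every $s\in Y$.

In (a) and (b), the items are drawn independently of the rows. By Lemma 4.7 and a union bound, each of these two statements fails with probability at most $g\cdot r^2\cdot5r^{-12}=5/r$.

For (c), condition on $T_b$ and take $s\in T_b$. The terms with $a\neq b$ are independent, have mean zero, and are bounded by $r+1$ in absolute value. By Hoeffding's inequality [7], their sum exceeds $(r+1)r^6$ in absolute value with probability at most $2e^{-r^3/2}$. The remaining term contributes at most $r+1$. So (c) fails with probability at most $2r^{11}e^{-r^3/2}$, and the claim follows.

Fix such an outcome. By (a), each $J_b$ with $b\le g$ contains a row that is not spanned by the earlier rows on $T_b$, and hence not on $Y$. Therefore

$$\operatorname{rk}(J,Y)\ge g. \tag{3}$$

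Restrict the rows of $J'$ to $Y$, and choose among them a basis $I$ of their span that has maximum volume. By (b), $|I|\le r$. Every row of $J'$ has coefficients in $[-1,1]$ in this basis, since otherwise an exchange would increase the volume. Thus, on $Y$,

$$\sum_{a>g}f_a=\sum_{j\in I}c_jw^j\qquad\text{with } |c_j|\le\kappa .$$

Let $\lambda$ be the vector of row coefficients of

$$\sum_{a\le g}f_a+\sum_{j\in I}(\kappa-c_j)w^j .$$

Then $\lambda\ge0$, $\lambda_j\ge1$ on $J$, and $\|\lambda\|_1\le\kappa+2\kappa r\le6r^{11}$. On $Y$ we have

$$\lambda\cdot w=\sum_{a\le g}(f_a-f_{a+g})+\kappa\sum_{j\in I}w^j .$$

The first sum is an integer, so by (c) this function takes at most $(4r^7+1)(r+1)\le5r^8$ values. Lemma 4.5 gives $\operatorname{rk}(J,Y)<10dr^8<g$, which contradicts (3). □

### 4.3 The doubling step

Lemma 4.6 provides rows that split one set. To split several sets at once, the rows chosen for one set must be constant on the others. We arrange this by an entropy increment argument, as used for regularity lemmas in [17].

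**Lemma 4.9** *Let $K<d$, and let $B_1,\dots,B_K\subseteq X$ be $\Lambda'$-adjustable sets, each with at least $b\ge d^{390}$ items. Then $X$ contains $2K$ sets, each with at least $b/d^{390}$ items, that are $\Lambda''$-adjustable for $\Lambda''=(2K+1)(\Lambda'+1)-1$.*

*Proof.* Put $\delta=\varepsilon^2/(24d^2)$. Let $H_a(J)$ be the entropy of the $J$-pattern of a uniform item of $B_a$. Choose $J_0$ to maximize

$$\sum_{a=1}^KH_a(J)-\delta|J| .$$

Comparison with $J=\emptyset$ gives $\delta|J_0|\le K\log|X|\le d^2$, so $|J_0|\le d^9$. Partition each $B_a$ into *cells* according to the $J_0$-patterns. By Lemma 4.8, each $B_a$ has fewer than $d^{384}$ cells.

Independently for each $a$, let $Y_a$ be the cell of a uniform item of $B_a$. For a row $j$ and a cell $Y$, let $\beta(j,Y)\le1/2$ be the fraction of $Y$ on which the row takes its less frequent value. The binary entropy of $\beta\in[0,1/2]$ is at least $2\beta$. The maximality of $J_0$ therefore gives, for every row $j$,

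$$2\,\mathbb E\,\beta(j,Y_a)\le H_a(J_0\cup\{j\})-H_a(J_0)\le\delta . \tag{4}$$

Next we prepare each cell $Y$ with at least two items. Split it into two parts of size at least $|Y|/3$, and apply Lemma 4.6. Apply the lemma again to the two resulting subsets, with their roles exchanged. We obtain sets $L(Y),R(Y)\subseteq Y$ of size at least $\varepsilon^2|Y|/3$ and two rows such that

- $j(Y)$ equals 1 on $L(Y)$ and 0 on $R(Y)$;
- $j'(Y)$ equals 0 on $L(Y)$ and 1 on $R(Y)$.

For a cell with one item, choose the two rows arbitrarily.

By independence and (4), the sum

$$\sum_{a\neq a'}\Bigl(\beta\bigl(j(Y_a),Y_{a'}\bigr)+\beta\bigl(j'(Y_a),Y_{a'}\bigr)\Bigr)$$

has expectation at most $K^2\delta\le\varepsilon^2/24$. It is therefore at most $\varepsilon^2/6$ with probability at least $3/4$. Also, $|Y_a|<|B_a|/(4d^{385})$ has probability at most $1/(4d)$ for each $a$. Hence we can fix cells for which the sum is at most $\varepsilon^2/6$ and $|Y_a|\ge b/(4d^{385})\ge2$ for all $a$.

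From each $Y_a$, delete the items on which a row chosen for another cell takes its less frequent value. This deletes at most $\varepsilon^2|Y_a|/6$ items. Let $L_a$ and $R_a$ be what remains of $L(Y_a)$ and $R(Y_a)$. Each has at least $\varepsilon^2|Y_a|/6\ge b/d^{390}$ items, and the rows chosen for the other cells are constant on $L_a\cup R_a$.

It remains to show that these $2K$ sets are adjustable. Let $y_a,y_a'\in[-1,1]$ be the targets for $L_a$ and $R_a$. For each $a$, put the multiplier $|y_a-y'_a|$ on $j(Y_a)$ if $y_a\ge y'_a$, and on $j'(Y_a)$ otherwise. The resulting vector $\mu\ge0$ has $\|\mu\|_1\le2K$. On $L_a\cup R_a$, the difference between $\mu\cdot w$ and the target is a constant $u_a$ with $|u_a|\le2K+1$.

Apply the adjustability of $B_1,\dots,B_K$ to the targets $-u_a/(2K+1)$, and let $\lambda$ be the resulting vector. Then $\mu+(2K+1)\lambda$ attains all $2K$ targets up to one common constant. Its norm is at most $2K+(2K+1)\Lambda'=\Lambda''$. □

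*Proof of Proposition 4.4.* The single set $X$ is $0$-adjustable. We apply Lemma 4.9 $\ell$ times. This is possible because $2^{\ell-1}<d$ and $|X|=d^{400\ell}$. Each application multiplies $\Lambda'+1$ by at most $2d$. We obtain $2^\ell\ge d$ nonempty sets that are $(2d)^\ell$-adjustable, and $(2d)^\ell\le\Lambda$. Taking one item from each of $d$ of these sets contradicts our assumption. □

### 4.4 Including the profits

*Proof of Theorem 4.2.* It suffices to treat large $d$, since smaller values are then covered by increasing $C$. Let $\ell$ and $\Lambda$ be as in Proposition 4.4, and let $T$ be free with $|T|\ge d^{403\ell}$.

Put $\gamma=1/(\Lambda+1)$, and group the items of $T$ into classes by the intervals $[(1+\gamma)^i,(1+\gamma)^{i+1})$, $i\in\mathbb Z$, that contain their profits. Since $(1+\gamma)^{\Lambda+1}\ge2$, profits in classes whose indices differ by at least $2\Lambda+3$ differ by a factor of at least 4.

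If at least $d(2\Lambda+3)$ classes are nonempty, we obtain Case 1 below. Otherwise, some class has at least $d\cdot d^{400\ell}$ items. Their weight vectors are distinct. By Mirsky's theorem [10], they contain a chain of size $d$ or an antichain of size $d^{400\ell}$ in the componentwise order. These are Cases 2 and 3.

*Case 1: there are items $s_1,\dots,s_d\in T$ with $p(s_i)\ge4p(s_{i+1})$.* Let $A$ be a subset of these items. For $s_i\notin A$, put $A_i=\{s_h\in A:h>i\}$. We have $p(s_i)>p(A_i)$, but $\{s_i\}$ does not cover $A_i$. Hence some row equals 1 on $s_i$ and 0 on all of $A_i$. Add $2p(s_i)$ to the multiplier of that row.

The resulting $\lambda$ satisfies $\lambda\cdot w(s_i)\ge2p(s_i)$ for $s_i\notin A$. For $s_h\in A$, only indices $i>h$ contribute, so

$$\lambda\cdot w(s_h)\le\sum_{i>h}2p(s_i)\le\tfrac23\,p(s_h).$$

*Case 2: there are items $s_1,\dots,s_d\in T$ with $w(s_1)\le\dots\le w(s_d)$.* Freeness implies that the weights are distinct and that $p(s_1)<\dots<p(s_d)$. Since $w(s_1)\neq0$, for each $i$ there is a row that equals 1 on $s_i,\dots,s_d$ and 0 on $s_1,\dots,s_{i-1}$. Thus every positive increasing sequence has the form $(\lambda\cdot w(s_i))_i$ with $\lambda\ge0$. This includes all sequences $(p(s_i)\pm\tau)_i$ for sufficiently small $\tau>0$.

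*Case 3: one class contains $d^{400\ell}$ items with pairwise incomparable weights.* Proposition 4.4 gives a $\Lambda$-adjustable set $T'$ of $d$ items with profits in an interval $[p_0,(1+\gamma)p_0)$. Let $A\subseteq T'$. If $A=\emptyset$, take all multipliers large.

Otherwise, choose $\lambda\geq0$ with $\|\lambda\|_1\le\Lambda$ such that $\lambda\cdot w$ equals $\theta-1$ on $A$ and $\theta+1$ on $T'\setminus A$. Since $0\le\lambda\cdot w\le\Lambda$, we have $1\le\theta\le\Lambda+1$. Multiply $\lambda$ by $p_0/\theta$. The values become less than $p_0$ on $A$ and at least $(1+\gamma)p_0$ on $T'\setminus A$.

In each case we have found $d$ items that are shattered by weighted sums. □

## 5 An algorithm for Problem ($m$-MP) with arbitrary profits

The two notions of Definition 4.1 bound $\sigma$ from below and $|\mathcal Z^{ND}(X)|$ from above.

**Lemma 5.1** *If $T$ is shattered by weighted sums, then $\sigma\ge2^{|T|}$.*

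*Proof.* For $A\subseteq T$, take $\lambda$ as in Definition 4.1. Perturb it slightly, so that all components are positive and $\lambda\cdot w(s)\neq p(s)$ for all $s\in N$. The weighted sum then has the unique maximizer $\{s\in N:p(s)>\lambda\cdot w(s)\}$, which meets $T$ in $A$. No other knapsack has the same vector. Hence different sets $A$ give different extreme supported vectors. □

**Lemma 5.2** *If every free subset of $N$ has at most $D$ items, then $|\mathcal Z^{ND}(X)|\le(n+1)^D$ for every $X\subseteq N$.*

*Proof.* Number the items $s_1,\dots,s_n$, and put $\pi(S)=\sum_{s_i\in S}2^i$. Represent each vector of $\mathcal Z^{ND}(X)$ by the subset of $X$ with that vector and the smallest value of $\pi$. Let $\mathcal F$ be the family of representatives.

Suppose that every subset of a set $T\subseteq X$ has the form $S\cap T$ with $S\in\mathcal F$. We show that $T$ is free. Otherwise, some $A'\subseteq T$ covers a different set $A\subseteq T$. If their vectors agree, we may assume that $\pi(A')<\pi(A)$. Take $S\in\mathcal F$ with $S\cap T=A$. Then $(S\setminus A)\cup A'$ either dominates $S$, or has the same vector and a smaller value of $\pi$. Both are impossible.

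Hence $\mathcal F$ has VC-dimension at most $D$. The Sauer–Shelah lemma [14, 16] gives $|\mathcal F|\le\sum_{i\le D}\binom ni\le(n+1)^D$. □

For an integer $x\ge2$, define

$$D(x)=d^{\,C\log d}\qquad\text{with } d=\lfloor\log x\rfloor+1,$$

where $C$ is the constant of Theorem 4.2. This function is non-decreasing, and $D(x)=(\log x)^{O(\log\log x)}$ as $x\to\infty$.

The Nemhauser–Ullmann algorithm [11] processes the items in a given order. It keeps one knapsack for each non-dominated vector of the items seen so far. For a new item, it forms these knapsacks with and without the item, and removes duplicate and dominated vectors. It is correct by Lemma 3.1.

**Theorem 5.3** *For every instance of Problem ($m$-MP) and every $X\subseteq N$,*

$$|\mathcal Z^{ND}(X)|\le(n+1)^{D(\sigma)} .$$

*In every order of the items, the Nemhauser–Ullmann algorithm solves the instance with*

$$(n+1)^{2D(\sigma)}\cdot\mathrm{poly}(n,m)\;\le\; z^{2D(z)}\cdot\mathrm{poly}(n,m)$$

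*operations.*

*Proof.* Let $d=\lfloor\log\sigma\rfloor+1\geq2$. Since $2^d>\sigma$, Lemma 5.1 shows that no $d$ items are shattered by weighted sums. By Theorem 4.2, every free set has fewer than $D(\sigma)$ items. Lemma 5.2 gives the first statement.

Each of the $n$ iterations therefore handles at most $2(n+1)^{D(\sigma)}$ knapsacks, which can be compared in pairs. The last inequality follows from $\sigma\le z$ and (1). □

A standard way to rule out output-polynomial algorithms is to prove that it is hard to decide whether a given list is the complete non-dominated set [1]. For binary weights, this decision problem is unlikely to be NP-hard or coNP-hard.

**Corollary 5.4** *Given an instance of Problem ($m$-MP) with rational profits and a list $\mathcal L$ of vectors, of total encoding length $u$, one can decide in time $2^{u^{o(1)}}$ whether $\mathcal L=\mathcal Z^{ND}(N)$. Under the Exponential Time Hypothesis [8], this problem is neither NP-hard nor coNP-hard with respect to polynomial-time reductions.*

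*Proof.* If the list is correct, then $\sigma\le u$. Run the algorithm for the time allowed by Theorem 5.3 with $u$ in place of $\sigma$. Accept if it terminates with the given list, and reject otherwise. Since $D(u)=u^{o(1)}$, this takes time $2^{u^{o(1)}}$. A polynomial-time reduction from 3-SAT or its complement would then give a subexponential algorithm for 3-SAT. □

## 6 Discussion and conclusions

For binary weights, the work needed to find the non-dominated set can be bounded in terms of its size for any number of criteria. The bound is polynomial when the profits take a bounded number of values. For arbitrary profits it is slightly worse than quasi-polynomial. The constants in Section 4 are very large, so Theorem 5.3 is an asymptotic statement.

The following example shows that the bound in terms of $\sigma$ does not extend to polynomially bounded weights.

**Example 6.1** Let $m=n\ge2$, and take items $s_1,\dots,s_n$ with

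$$p(s_i)=(n+1)^{n-i},\qquad w^j(s_i)=\begin{cases}0,& i<j,\\ n,& i=j,\\ 1,& i>j.\end{cases}$$

Let $s_i$ be the first item in which two knapsacks differ. The knapsack that contains $s_i$ has both the larger profit and the larger weight $w^i$. Hence $z=2^n$.

On the other hand, for $i<h$ we have $w(s_i)\le n\,w(s_h)$ and $p(s_i)>n\,p(s_h)$. Thus $\lambda\cdot w(s_h)\le p(s_h)$ implies $\lambda\cdot w(s_i)<p(s_i)$. Every maximizer of a weighted sum is therefore an initial segment, and $\sigma\le n+1$.

Even for binary weights, $z$ is not bounded by a polynomial in $n$ and $\sigma$.

**Example 6.2** There are $n$ binary vectors in dimension $m=O(n/\log n)$ whose subset sums are all distinct [9]. Use them as weights, and put $p(s)=\sum_jw^j(s)$. Every knapsack maximizes the weighted sum for $\lambda=(1,\dots,1)$, so $z=2^n$. Distinct extreme supported vectors belong to distinct open cells of the arrangement of the $n$ hyperplanes $\lambda\cdot w(s)=p(s)$ in $\mathbb R^m$. Hence

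$$\sigma\le\sum_{i\le m}\binom ni=2^{O(n\log\log n/\log n)} .$$

Two questions remain open. The first is whether $d^{\,C\log d}$ in Theorem 4.2 can be replaced by a polynomial in $d$, which would make the algorithm of Section 5 output-quasi-polynomial. The second is whether Problem ($m$-MP) has an output-polynomial algorithm for arbitrary profits.
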